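# Products of positive forms, and the limits of Hilbert's descent in the 17th problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hilbert proved in 1893 that every positive semidefinite (p.s.d.) ternary form of degree $2m\ge4$ becomes a sum of squares (s.o.s.) after multiplication by a nonzero form of degree $2m-4$. De Klerk and Pasechnik turned this descent into an algorithm. They asked when a multiplier of lower degree exists for forms in $n$ variables.

We show that in each degree $2m\ge6$, all p.s.d. forms have such a multiplier if and only if $n\le3$. For quartics the property fails whenever $n\ge5$. We also show that Hilbert's degree $2m-4$ is optimal. For all $n\ge3$ and $m\ge2$, we find positive definite forms all of whose s.o.s. multipliers have degree at least $(n-2)(m-1)-1$.

Finally, we treat the Study determinant of an $m\times m$ quaternionic matrix, a form of degree $2m$ in $4m^2$ variables for which a descent does exist. The least degree of its s.o.s. multipliers is exactly $m(m-1)$, the degree that the descent produces.

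**Keywords:** Hilbert's 17th problem; Sums of squares; Degree bounds; Real algebraic curves; Study determinant

## 1. INTRODUCTION

The cost of certifying nonnegativity by semidefinite programming is governed by the degrees of the sums of squares involved. This paper is about how large these degrees must be.

Let $H_d(n)$ be the space of real forms of degree $d$ in $n$ variables, and let $p\in H_{2m}(n)$ be nonzero and p.s.d. A *multiplier* of $p$ is a nonzero form $q$ such that

$$pq=\sum_j q_j^2 \tag{1}$$

for some forms $q_j$. A multiplier is automatically p.s.d. By Artin's theorem [1], there is a multiplier that is itself a s.o.s.

There is always a multiplier of degree $2m$, namely $p$. A multiplier of lower degree is useful, because it reduces the nonnegativity of $p$ to that of a simpler form. We say that *descent holds for* $(n,m)$ if every nonzero p.s.d. form in $H_{2m}(n)$ has a multiplier of degree less than $2m$.

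Hilbert [10] proved that ternary forms have multipliers of degree $2m-4$. Iteration gives a chain

$$p=p_0,\ p_1,\ \dots,\ p_s=1,\qquad p_ip_{i+1}\ \text{ a s.o.s.}, \tag{2}$$

and hence a s.o.s. multiplier $p_1\cdots p_s$ of degree $O(m^2)$. De Klerk and Pasechnik [7] compute each link of (2) from a linear matrix inequality (LMI). They ask when the same is possible in more variables, and observe that it cannot always be unless P = NP. They also suggest that the quadratic growth is close to optimal.

Our first result determines where descent holds, apart from one pair.

**Theorem 1.** *Let $n,m\ge1$ and $(n,m)\ne(4,2)$. Descent holds for $(n,m)$ if and only if $n\le3$ or $m=1$. When it fails, it fails on a nonempty open set of positive definite forms.*

For quartics, descent means the existence of a quadratic multiplier. Quadratic multipliers are the subject of [12] and of the recent preprint [14]. We do not decide the pair $(4,2)$, and we claim no priority for the quartic cases of Theorem 1.

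Theorem 1 follows from a quantitative statement. For $n\ge3$ and $m\ge2$, put

$$
e(n,m)=\begin{cases}
2m-4 & \text{if } n=3,\\
4m-8 & \text{if } n=4,\ m\ge4,\\
2m & \text{if } (n,m)=(4,3)\text{ or }(5,2),\\
2\lfloor (n-2)(m-1)/2\rfloor & \text{otherwise.}
\end{cases}
$$

In all cases $e(n,m)\ge(n-2)(m-1)-1$.

**Theorem 2.** *Let $n\ge3$, $m\ge2$ and $e=e(n,m)$. There is a nonempty open set of positive definite forms $p\in H_{2m}(n)$ with the following properties.*

(a) *Every multiplier of $p$ of degree less than $e$ is $p$ times a s.o.s.*

(b) *In every identity $p\,\sigma_1\cdots\sigma_a=\tau_1\cdots\tau_b$ with nonzero s.o.s. forms $\sigma_i,\tau_j$, one of these forms has degree at least $2m+e$.*

(c) *Every s.o.s. multiplier of $p$ has degree at least $e$.*

By (b), the degree $2m+e$ cannot be avoided by using a chain (2), however long. For $n=3$, part (a) settles a question raised by Blekherman [3].

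**Corollary 1.** *For each $m\ge3$, some positive definite ternary form of degree $2m$ has no multiplier of degree less than $2m-4$.*

Our last result shows that the quadratic growth in (2) can be unavoidable. Let $\Delta_m$ be the Study determinant of a generic $m\times m$ quaternionic matrix. It is a p.s.d. form of degree $2m$ in $4m^2$ real variables. Let $\Delta_i$ be the Study determinant of the leading $i\times i$ block, with $\Delta_0=1$.

**Theorem 3.** *Each $\Delta_i\Delta_{i-1}$ is a sum of four squares of forms. The least degree of a s.o.s. multiplier of $\Delta_m$ is exactly $m(m-1)$, and it is attained by $\Delta_1\cdots\Delta_{m-1}$.*

**Remark 1.** Two earlier lower bounds are closest to ours. Blekherman, Gouveia and Pfeiffer [4] obtained a bound linear in $n$ for quartics, from functions on the Boolean cube. Blekherman, Smith and Velasco [6] obtained the bound $2m-4$ for *s.o.s.* multipliers of ternary forms, by deforming Harnack curves with solitary nodes. Section 3.1 extends the example of [4], and Sections 3.2 and 3.3 build on the idea of [6]. We know of no earlier lower bound that grows like the product $nm$. For upper bounds see [5, 11]. That $\Delta_2$ is not a s.o.s. is known; it is a quaternionic Cauchy–Schwarz form, cf. [8].

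Most of the work goes into the following statement.

**Theorem 4.** *Let $n\ge3$ and $m\ge2$. There is a nonempty open set of positive definite $p\in H_{2m}(n)$ such that, whenever $p$ divides a form $\sum_j q_j^2$ of degree less than $2m+e(n,m)$, it divides every $q_j$.*

We first deduce Theorems 1 and 2. The reducible forms lie in a proper algebraic subset, so we may shrink the open set and assume that $p$ is irreducible.

If (1) holds with $\deg q<e$, then $q_j=pr_j$ and $q=p\sum r_j^2$. This is (a). By repeated division, $p$ occurs with even exponent in every nonzero s.o.s. of degree less than $2m+e$. Comparing exponents gives (b), and (c) is a special case of (b).

For $n\ge4$, $m\ge2$ and $(n,m)\ne(4,2)$, the definition gives $e\ge2m$. No nonzero form of degree less than $2m$ is divisible by $p$, so descent fails by (a). For $n\le3$ or $m=1$, descent holds by Hilbert's theorems [9, 10]. This proves Theorem 1.

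## 2. PRELIMINARIES

### 2.1. Forms

Call a graded $\mathbb R$-algebra $A$ *$d$-real* if, for every $i\le d$, a relation $\sum_j a_j^2=0$ with $a_j\in A_i$ forces all $a_j=0$. Theorem 4 says that $\mathbb R[x]/(p)$ is $(m+k)$-real for $k=e/2-1$, although $p$ has no real projective zeros.

**Lemma 1.** *Let $P$ be a real polynomial ring whose variables have positive integer degrees, and let $I$ be generated by a homogeneous regular sequence. If $P/I$ is $d$-real, it remains so after any sufficiently small perturbation of the generators within their degrees.*

**Proof.** Regular sequences of given degrees form an open set, and the ideals they generate have the same Hilbert function. So the subspaces $I_i$ and $I_{2i}$ vary continuously with the generators.

Fix $i\le d$, a complement $W$ of $I_i$ in $P_i$, and a norm on $W$. The convex hull of $\{a^2:a\in W,\ \|a\|=1\}$ is compact, and it misses $I_{2i}$ by assumption. After a small perturbation it still misses $I_{2i}$, and $W$ is still a complement of $I_i$. ∎

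### 2.2. Nodal curves

Let $C\subset\mathbb P^{n-1}$ be a reduced, geometrically irreducible curve that is the complete intersection of $X_1,\dots,X_r\in H_m(n)$, where $r=n-2$. Let $A$ be its coordinate ring. We use the standard facts that $A_d=H^0(C,\mathcal O(d))$ and that the dualizing sheaf is $\mathcal O(rm-n)$. Thus the arithmetic genus is $\gamma=\dim A_{rm-n}$.

A *solitary node* is a real point near which $C$ is given by $u^2+v^2=0$ in real analytic coordinates on a smooth surface. It is isolated in $C(\mathbb R)$. We evaluate forms at real projective points by fixing representatives.

**Lemma 2.** *If $C$ has a set $Z$ of $\gamma$ solitary nodes, then it has no other singularities, and evaluation $A_{rm-n}\to\mathbb R^Z$ is bijective.*

**Proof.** By the genus formula, there are no other singularities and the normalization has genus zero. A section of the dualizing sheaf that vanishes at all nodes is a regular differential on the normalization, and so is zero. Both spaces have dimension $\gamma$. ∎

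**Lemma 3.** *Let $Z$ be a set of solitary nodes of $C$ such that $H_m(n)\to\mathbb R^Z$ is onto. Let $\varphi$ be a form of even degree that is positive on $C(\mathbb R)\setminus Z$. Then there are forms $X_i'$, arbitrarily close to $X_i$, such that $\varphi$ is positive at all their common real projective zeros.*

**Proof.** Work in an affine chart near $z\in Z$. A constant linear change of the equations gives $Y_1,\dots,Y_r$ with the following properties at $z$. The differentials of $Y_1,\dots,Y_{r-1}$ are independent, $dY_r=0$, and $Y_r$ has positive definite Hessian on the surface $Y_1=\dots=Y_{r-1}=0$. Hence $Y_r\ge-c\sum_{i<r}Y_i^2$ near $z$, for some constant $c$.

Put $X_i'=X_i+\eta G_i$ with $\eta>0$. Choose the values of the $G_i$ on $Z$ so that, at each $z$, the resulting perturbation of $Y_r$ is positive. At a common real zero of the $X_i'$ near $z$ we would have $Y_i=O(\eta)$ for $i<r$. The perturbed $Y_r$ would then be at least $c'\eta-O(\eta^2)$ with $c'>0$, which is impossible for small $\eta$.

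So there are no common real zeros in a fixed neighbourhood of $Z$. By compactness, the others approach $C(\mathbb R)\setminus Z$ as $\eta\to0$. ∎

## 3. PRODUCTS OF FORMS ON CURVES

The next proposition transfers an obstruction from a curve to a hypersurface. This transfer is what allows us to exclude multipliers that are not sums of squares.

**Proposition 1.** *Let $X_1,\dots,X_r\in H_m(n)$ be a regular sequence, where $r\ge1$. Let $A=\mathbb R[x]/(X_1,\dots,X_r)$, $\varphi\in H_{2m}(n)$ and $k\ge0$. Assume the following.*

(A) *For $i\le m+k$, every relation*

$$\sum_j a_j^2=\varphi\sum_j b_j^2,\qquad a_j\in A_i,\quad b_j\in A_{i-m}, \tag{3}$$

*has all $a_j=b_j=0$.*

(B) *There are $X_i'$ and $\varphi'$, arbitrarily close to $X_i$ and $\varphi$, such that $\varphi'>0$ at all common real projective zeros of the $X_i'$.*

*Then $\mathbb R[x]/(p)$ is $(m+k)$-real for all $p$ in a nonempty open set of positive definite forms of degree $2m$.*

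**Proof.** Introduce variables $w_1,\dots,w_r$ of degree $m$, and set

$$B=A[w]/(w_1^2+\dots+w_r^2+\varphi).$$

This is a complete intersection, and it is free over $A[w_2,\dots,w_r]$ with basis $1,w_1$.

We claim that $B$ is $(m+k)$-real. A relation $\sum(a_j+w_1b_j)^2=0$ gives

$$\sum a_j^2=(\varphi+w_2^2+\dots+w_r^2)\sum b_j^2\quad\text{in }A[w_2,\dots,w_r].$$

Suppose that the $a_j,b_j$ are not all zero. Let $w^\alpha$ be the least monomial, in a fixed monomial order, occurring in any of them. The coefficient of $w^{2\alpha}$ is then a nontrivial relation (3). By (A), the claim follows.

Now perturb the defining equations of $B$ to

$$X_i'-\delta w_i\quad(1\le i\le r),\qquad w_1^2+\dots+w_r^2+\varphi'.$$

By Lemma 1 the quotient is still $(m+k)$-real. For $\delta\neq0$ it equals $\mathbb R[x]/(p)$, where

$$p=\sum_i X_i'^{\,2}+\delta^2\varphi'.$$

Fix $X_i'$ and $\varphi'$ as in (B). Then $p$ is positive definite for small $\delta$, by compactness of the sphere. A second application of Lemma 1 gives an open set. ∎

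To prove Theorem 4, we now construct data satisfying (A) and (B) with $k=e(n,m)/2-1$. The case $(3,2)$ is trivial, since $e=0$ there.

### 3.1. Any number of variables

Let $r=n-2$ and $N=r(m-1)\ge2$. Put $G=\{0,\dots,m-1\}^r$ and $S=z_1+\dots+z_r$. Let $V_d$ be the space of functions on $G$ given by polynomials of degree at most $d$. It has the basis $z^\alpha$, with $\alpha\in G$ and $|\alpha|\le d$. *Level $c$* is the subset of $G$ on which $S=c$.

**Lemma 4.** *If $0\le d\le c\le N-d$, every function in $V_d$ that vanishes on level $c$ lies in $(S-c)V_{d-1}$.*

**Proof.** Let $E=\mathbb R[\xi]/(\xi_1^m,\dots,\xi_r^m)$ and $\omega=\sum\xi_i$. The hard Lefschetz theorem for $(\mathbb{CP}^{m-1})^r$ says that $\omega^{N-2i}:E_i\to E_{N-i}$ is bijective for $i\le N/2$; see [13]. In particular, $\omega^{c-d}$ is injective on $E_d$.

Write $(z)_\alpha=\prod_i z_i(z_i-1)\cdots(z_i-\alpha_i+1)$. For $|\alpha|=d$,

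$$\omega^{c-d}\xi^\alpha=(c-d)!\sum_{z\in G,\ |z|=c}(z)_\alpha\,\frac{\xi^z}{z!}.$$

So these functions $(z)_\alpha$ are linearly independent on level $c$. The kernel of the restriction of $V_d$ to that level therefore has dimension at most $\dim V_{d-1}$.

The kernel contains $(S-c)V_{d-1}$. This subspace has dimension $\dim V_{d-1}$, because $E$ is the graded algebra of the filtration $(V_i)$ and $\omega$ is injective on $E_i$ for $i<N/2$. ∎

Now put $c=\lfloor N/2\rfloor$ and $\psi=(S-c)(S-c-1)$. This function is nonnegative on $G$.

**Lemma 5.** *Let $-1\le k\le c-1$. If $\sum a_j^2=\psi\sum b_j^2$ on $G$, with $a_j\in V_{k+1}$ and $b_j\in V_k$, then all $a_j=b_j=0$.*

**Proof.** We use induction on $k$. The case $k=-1$ is clear.

The $a_j$ vanish on levels $c$ and $c+1$. Two applications of Lemma 4 give $a_j=\psi a_j'$ with $a_j'\in V_{k-1}$. The function

$$h=\sum b_j^2-\psi\sum a_j'^{\,2}\in V_{2k}$$

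satisfies $\psi h=0$. So it is supported on these two levels, where it is nonnegative.

The mixed finite difference

$$g\longmapsto\sum_{z\in G}(-1)^{|z|}\prod_i\binom{m-1}{z_i}\,g(z)$$

annihilates $V_{N-1}$. Apply it to $(S-c)h$ and to $(S-c-1)h$, which have degree at most $2k+1<N$. In each case all terms of the sum have the same sign, so $h=0$.

Thus $\sum b_j^2=\psi\sum a_j'^{\,2}$, and the induction hypothesis applies. ∎

In the variables $z_1,\dots,z_r,t,y$, take

$$X_i=\prod_{l=0}^{m-1}(z_i-lt),\qquad \varphi=(S-ct)\bigl(S-(c+1)t\bigr)y^{2m-2}.$$

The form $\varphi$ is nonnegative at the common real zeros of the $X_i$. Adding a small positive definite form to it gives (B).

For (A), set $t=1$ in (3). This identifies $A_i$ with $\bigoplus_\beta V_{i-\beta}\,y^\beta$. If the relation is nontrivial, let $y^\beta$ be the highest power of $y$ occurring in any $a_j$ or $y^{m-1}b_j$. The coefficient of $y^{2\beta}$ is a nontrivial relation $\sum\bar a_j^2=\psi\sum\bar b_j^2$ on $G$, with $\bar a_j\in V_{i-\beta}$ and $\bar b_j\in V_{i-\beta-1}$.

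If $\beta<m-1$, all $\bar b_j$ are zero, which is impossible. Otherwise $i-\beta\le k+1$, and Lemma 5 gives a contradiction for $k=c-1$. This proves Theorem 4 in the cases where $e=2\lfloor N/2\rfloor$.

### 3.2. Three and four variables

We use a rational Harnack curve, as in [6], placed so that many of its fibres over $\mathbb P^1$ are entirely real.

**Lemma 6.** *Let $m\ge3$. There are an irreducible form $F(t_0,t_1,x)$ of degree $m$, monic in $x$, and a form $\psi$ of even degree at most $m-1$, with the following properties.*

(i) *The real curve $F=0$ is the disjoint union of an infinite compact set $\Gamma$ and a set $Z$ of solitary nodes.*

(ii) *Evaluation $H_{m-3}(3)\to\mathbb R^Z$ is bijective.*

(iii) *$\psi>0$ on $\Gamma$ and $\psi<0$ on $Z$.*

(iv) *$F(t_0,t_1,\cdot)$ has $m$ distinct real roots for every real $t\ne0$ with $|t_0|\le|t_1|$.*

**Proof.** Start with the map $s\mapsto(s^m:1:(1+s)^m)$. Distinct parameters $s,s'$ have the same image exactly when $s'=\zeta s$ and $1+s'=\xi(1+s)$, where $\zeta,\xi$ are distinct $m$th roots of unity other than $1$. Solving gives

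$$s=\frac{\xi-1}{\zeta-\xi},\qquad s'=\bar s.$$

The image is thus a rational curve of degree $m$ with $\gamma=(m-1)(m-2)/2$ singular points, each having two conjugate branches. By the genus formula they are ordinary nodes, and so they are solitary.

Replace $s^m$ by $\prod_{l=1}^m(s-l\epsilon)$ for a small $\epsilon>0$. Transversal intersections of conjugate branches persist. The line $t_0=0$ now meets the image in $m$ distinct real points. The point $(0:0:1)$ is not on the image, so its equation $F$ can be taken monic in $x$. Rescaling $t_0$ gives (iv). Lemma 2 gives (i) and (ii), with $\Gamma$ the image of $\mathbb{RP}^1$.

Let $d$ be the even number in $\{m-2,m-1\}$. Since $dm\ge2\gamma$, some positive definite binary form of degree $dm$ vanishes at both preimages of every node. It descends to a section of $\mathcal O(d)$ on the nodal curve. Hence it comes from a real ternary form of degree $d$ that vanishes on $Z$ and is positive on $\Gamma$. Subtracting a small positive definite form gives $\psi$. ∎

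**Three variables.** Take $X_1=F$, let $\varphi$ be $\psi$ times a positive definite form of the required degree, and let $k=m-3$. Lemma 3 gives (B). In (3) the $b_j$ vanish on $Z$, since $\varphi<0$ there, so they are zero by (ii). The $a_j$ then vanish on $\Gamma$, so they are zero in $A$. This gives $e=2m-4$.

**Four variables.** Take

$$X_1=F(t_0,t_1,x),\qquad X_2=F(t_1,t_0,y),\qquad k=2m-5.$$

Let $\varphi$ be $\psi(t_0,t_1,x)\,\psi(t_1,t_0,y)$ times a positive definite form of the required degree. Applying Lemma 3 to each plane curve gives (B), since every projective zero of the perturbed equations has $t\neq0$.

Let $R=\mathbb R[t_0,t_1]$. Let $B_1,B_2$ be the coordinate rings of the two plane curves, and $Z_1,Z_2$ their sets of nodes. Then $A=B_1\otimes_RB_2$. By (iv), we have $|t_1|<|t_0|$ on $Z_1$ and $|t_0|<|t_1|$ on $Z_2$. So over each node of one plane curve lie $m$ distinct real points of the space curve. At all these points $\varphi<0$. Each $b=b_j$ in (3) therefore vanishes at them.

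Let $J\subset B_1$ be the homogeneous ideal of $Z_1$. Expanding $b$ in the basis $1,y,\dots,y^{m-1}$ shows that $b\in J\otimes_RB_2$. The $R$-module $B_1$ is free of rank $m$, and $B_1/J$ is a torsion module of positive depth. By the Auslander–Buchsbaum formula, $J$ is free of rank $m$. Let $u_1,\dots,u_m$ be a homogeneous basis. By (ii), $\deg u_l\ge m-2$. Hence

$$b=\sum_l u_lc_l,\qquad c_l\in B_2,\quad \deg c_l\le m-3.$$

Consider a point $(t^*,y^*)$ of $Z_2$, and let $x_1,\dots,x_m$ be the roots of $F(t^*,\cdot)$. Choose a binary form $\tau(t)$ that vanishes on $Z_1$ but not at $t^*$. Since $J$ contains $\tau,\tau x,\dots,\tau x^{m-1}$, the matrix $\bigl(u_l(t^*,x_i)\bigr)$ is invertible. As $b(t^*,x_i,y^*)=0$ for all $i$, every $c_l$ vanishes at $(t^*,y^*)$. By (ii), all $c_l=0$, and so $b=0$.

Now $\sum a_j^2=0$. For real $t$ near $(1,1)$, the fibre of the space curve consists of $m^2$ distinct real points. The $a_j$ vanish on all these fibres, so they are zero in $A$. This proves (A) and gives $e=4m-8$.

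### 3.3. Two small cases

**Quaternary sextics.** Here we need $k=2$. We again take a fibre product of two plane curves, but choose their branch points so as to create further solitary nodes.

For $0<a<1$, let

$$f(s)=\frac{s(s^2-a)}{1-as^2}.$$

Then $f(-s)=-f(s)$ and $f(1/s)=1/f(s)$. The critical points satisfy $s^2+s^{-2}=(3-a^2)/a>2$, so there are four of them, all real and simple. The critical values are $\pm v$ and $\pm1/v$, where $v$ is the maximum of $|f|$ on $[0,\sqrt a\,]$.

On this interval $|f(s)|\le s$, and $f(s)\to-s$ for fixed $0\le s<1$ as $a\to1$. Hence $v\to0$ as $a\to0$ and $v\to1$ as $a\to1$. Choose $a$ so that $v=\tan(\pi/8)$.

The critical values cut $\mathbb{RP}^1$ into four arcs. The map $f$ has three real preimages over the arcs containing $0$ and $\infty$, and one over the other two. The Möbius map $g(t)=(1+t)/(1-t)$ sends $\tan\theta$ to $\tan(\theta+\pi/4)$. It therefore permutes the critical values and exchanges the two kinds of arcs.

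Let $F=0$ be the plane cubic parametrized by

$$(t_0:t_1:x)=\bigl(1-as^2:\ s^3-as:\ s^2+(1+a)s+1\bigr),$$

with $F$ monic in $x$. Since $t_1-t_0=(s-1)x$, the two nonreal roots of $x(s)$ both map to $(1:1:0)$. This point is a solitary node. Put

$$X_1=F(t_0,t_1,x),\qquad X_2=F(t_0-t_1,\,t_0+t_1,\,y),\qquad t=t_1/t_0.$$

The two cubic extensions of $\mathbb R(t)$ are not isomorphic, since they have different numbers of real points over each arc. So the second cubic has no root in the first field, and remains irreducible over it. As $A$ is free over $\mathbb R[t_0,t_1]$, it is a domain. The curve $C$ has smooth real points. It is therefore geometrically irreducible, with Zariski dense real points. Its arithmetic genus is $10$.

There are three solitary nodes over $t=1$, because $g(1)=\infty$. There are three more over $t=0$, because $g(0)=1$. Over each critical value $t^*$ the two covers ramify on opposite sides, with local equations $t-t^*=\pm u_1^2=\mp u_2^2$. This gives four further solitary nodes. Call the set of these ten nodes $Z$.

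By Lemma 2, evaluation $H_2(4)\to\mathbb R^Z$ is bijective. Let $\ell_z$, $z\in Z$, be the Lagrange basis of $H_2(4)$. At a real point $w\notin Z$, some $\ell_z$ is nonzero. Multiplying it by a linear form that vanishes at $z$ but not at $w$ gives a cubic that vanishes on $Z$ but not at $w$. Thus $Z$ is the real zero set of finitely many cubics $G_l$.

For large $M$, the sextic

$$\varphi=M\sum_l G_l^2-(t_0^2+t_1^2+x^2+y^2)^3$$

is negative on $Z$ and positive on the compact set $C(\mathbb R)\setminus Z$. Lemma 3 gives (B). In (3) with $k=2$, the $b_j$ vanish on $Z$ and so are zero. The $a_j$ are then zero by density. This gives $e(4,3)=6$.

**Quartics in five variables.** Take $k=1$ and

$$X_1=u^2-tw,\qquad X_2=v^2-t^2+tw,\qquad X_3=y^2-w(2w-u-t),$$

$$\varphi=-(4u+t)t^3-\tfrac12w^4.$$

The ring $A$ is free over $\mathbb R[t,w]$. On the chart $t=1$ the curve is

$$w=u^2,\qquad v^2=1-u^2,\qquad y^2=u^2(u-1)(2u+1).$$

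Neither of the last two right-hand sides, nor their product, is a square in $\mathbb R(u)$. So $A$ is a domain. The real points with $-1<u<-1/2$ are Zariski dense.

In the coordinates $(t,u,v,w,y)$, the five points

$$(0,0,0,1,\pm\sqrt2),\qquad(1,0,\pm1,0,0),\qquad(1,1,0,1,0)$$

lie on the curve and span $\mathbb R^5$. At each of them $\varphi<0$. Condition (A) follows as before.

For (B), replace $X_2$ by $X_2+\eta w^2$ and $X_3$ by $X_3+\eta t^2$, with $\eta>0$. There is then no real projective zero with $t=0$. A real zero with $t=1$ satisfies $|u|\le1$ and $u^2(u-1)(2u+1)>0$. Hence $u<-1/2$ and $0\le w\le1$, so $\varphi>1/2$.

This gives $e(5,2)=4$ and completes the proof of Theorem 4. ∎

## 4. THE STUDY DETERMINANT

Represent quaternions by complex $2\times2$ matrices. The Study determinant of $M\in\mathbb H^{m\times m}$ is the determinant of the resulting complex $2m\times2m$ matrix. It is real, nonnegative and multiplicative; see [2].

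We begin with the upper bound in Theorem 3. Write the leading $i\times i$ block of $M$ as $\begin{pmatrix}L&c\\ r&d\end{pmatrix}$ with $d\in\mathbb H$, and put $q=d-rL^{-1}c$. Then $\Delta_i=\Delta_{i-1}|q|^2$. By Cramer's rule in the complex representation, the four components of $\Delta_{i-1}q$ are polynomials. Hence

$$\Delta_i\Delta_{i-1}=|\Delta_{i-1}q|^2$$

is a sum of four squares. Pairing consecutive factors shows that $\Delta_1\cdots\Delta_{m-1}$ and $\Delta_1\cdots\Delta_m$ are both s.o.s. The first has degree $m(m-1)$.

For the lower bound, we attach a partition to each nonzero real form $h$ on $\mathbb H^{m\times m}$. For real $s_1,\dots,s_m$ and $U,V\in\mathbb H^{m\times m}$, expand

$$h\bigl(U\operatorname{diag}(s)V\bigr)=\sum_\alpha c_\alpha(U,V)\,s^\alpha.$$

Let $\kappa(h)$ be the lexicographically largest $\alpha$ for which the polynomial $c_\alpha$ is nonzero. Permutation matrices can be absorbed into $U$ and $V$, so the set of such $\alpha$ is invariant under permutations. Thus $\kappa_1\ge\dots\ge\kappa_m\ge0$, and $|\kappa(h)|=\deg h$. Since the $c_\alpha$ are real polynomials,

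$$\kappa\Bigl(\sum_j h_j^2\Bigr)=2\max_j\kappa(h_j),\qquad \kappa(h\Delta_m)=\kappa(h)+(2,\dots,2). \tag{4}$$

**Lemma 7.** *If $\kappa_i(h)=\kappa_{i+1}(h)=d$, then $d$ is even.*

**Proof.** Write $\kappa=\kappa(h)$. In $\operatorname{diag}(s)$, replace the block in positions $i,i+1$ by a matrix $Y\in\mathbb H^{2\times2}$, and call the result $D$. Let $P_{U,V}(Y)$ be the coefficient of $\prod_{l\ne i,i+1}s_l^{\kappa_l}$ in $h(UDV)$.

Suppose that $c_\alpha\ne0$ and that $\alpha$ agrees with $\kappa$ outside positions $i,i+1$. Maximality and symmetry give $\alpha_i,\alpha_{i+1}\le d$. Their sum is $2d$, so $\alpha=\kappa$. Therefore

$$P_{U,V}\bigl(\operatorname{diag}(s,s')\bigr)=c_\kappa(U,V)\,(ss')^d$$

for all $U,V$.

Fix $U,V$ with $c_\kappa(U,V)\ne0$ and put $P=P_{U,V}$, so that $P(I)\ne0$. Absorbing $2\times2$ blocks into $U$ and $V$, we obtain

$$P\bigl(W\operatorname{diag}(s,s')W'\bigr)=(ss')^dP(WW')\qquad\text{for all }W,W'\in\mathbb H^{2\times2}.$$

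In particular, $P(TY)=(-1)^dP(Y)$ whenever $T$ is conjugate to $\operatorname{diag}(1,-1)$.

For a unit quaternion $q$, the matrix $T_q=\begin{pmatrix}0&q\\ \bar q&0\end{pmatrix}$ is such a conjugate, and $T_qT_1=\operatorname{diag}(q,\bar q)$. Now

$$\operatorname{diag}(\mathbf i,-\mathbf i)\operatorname{diag}(\mathbf j,-\mathbf j)\operatorname{diag}(-\mathbf k,\mathbf k)=\operatorname{diag}(1,-1).$$

So $\operatorname{diag}(1,-1)$ is a product of six of its conjugates. It follows that $(-1)^dP(I)=(-1)^{6d}P(I)$, and $d$ is even. ∎

Let $g=\sum b_j^2\ne0$ and $g\Delta_m=\sum a_j^2$, and put $\lambda=\max_j\kappa(b_j)$. By (4),

$$\max_j\kappa(a_j)=\lambda+(1,\dots,1).$$

If $\lambda_i=\lambda_{i+1}$, Lemma 7 would make both $\lambda_i$ and $\lambda_i+1$ even. So the $m$ entries of $\lambda$ are distinct, and

$$\deg g=2|\lambda|\ge2\bigl(0+1+\dots+(m-1)\bigr)=m(m-1).$$

This completes the proof of Theorem 3. ∎

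## 4. DISCUSSION

In degree at least six, the algorithm of [7] does not extend to all forms in four or more variables. Its first LMI has only the zero solution on an open set of positive definite inputs. This conclusion needs no hypothesis from complexity theory. By Theorem 2(b), any general method based on products of sums of squares must use a factor of degree at least $n(m-1)+1$.

When a descent does exist, a chain of LMIs can be much smaller than a single one. Consider Gram matrices indexed by all monomials. For $\Delta_m$, the chain uses squares of forms of degree at most $2m-1$, and hence matrices of order $2^{O(m\log m)}$. A single certificate needs squares of forms of degree at least $m(m+1)/2$, and hence a matrix of order at least $2^{m(m+1)/2}$.

We do not know whether $e(n,m)$ is optimal in general for $n\ge4$. Theorem 3 uses a growing number of variables, so it does not decide the growth of s.o.s. multipliers for ternary forms. In view of Corollary 1, it is natural to ask whether Hilbert's multiplier of degree $2m-4$ can always be chosen to be a s.o.s.
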